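# What the maximum likelihood estimator of the structural mean does with amplitude variation

Claude

*Autonomous unpublished manuscript*

## Summary

The nonparametric maximum likelihood estimator of the structural mean is derived from a model without amplitude variation and then applied to curves that have it. We ask what it estimates when the number of curves increases, the grid is fixed, and the error variance and warping distribution are known. For randomly shifted curves, the unconstrained estimator reproduces the amplitude variation through oscillations finer than the grid. Its integrated squared error tends to the amplitude variance, yet its local averages converge to those of the structural mean. This holds if two translated windows of the noiseless curve determine the shift, and if the shift density satisfies a condition met by the normal. For $q$ variance components, $q+3$ equispaced points generically suffice and $q$ points may not. In contrast, for bounded curves with large noise and under a nondegeneracy condition, the estimator is asymptotically biased when it is restricted to a compact class, or when it is restricted only by a bound and pairs of warped times have joint densities. A modified estimator handles several hidden landmarks with free endpoints, under conditions that exclude independent normal landmarks.

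*Some key words:* Curve registration; Functional data; Identifiability; Misspecified likelihood; Time warping; Variance components.

## 1 Introduction

Curves in a sample usually differ both in the size and in the timing of their features. Write a curve as $Z\{g(t,\theta)\}$, where $Z$ is an amplitude process and $g(\cdot,\theta)$ is a random warping function. The structural mean is $\mu(t)=E\{Z(t)\}$. Rønn (2001) estimated it for random shifts by maximising a likelihood from which $\theta$ is integrated out. Gervini & Gasser (2005) extended the method to warping functions indexed by several hidden landmarks.

Because the likelihood with variance components is unwieldy, Gervini & Gasser work with a model in which $Z=\mu$. Their simulations suggest that amplitude variation then adds little bias, and Rønn & Skovgaard (2009) report a similar insensitivity to the error covariance. It seems that nobody has asked what the estimator converges to in this situation. One would expect a Kullback–Leibler projection with no particular relation to $\mu$.

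The available theory for amplitude variation takes other routes. Averages of aligned curves are in general asymptotically biased (Bigot & Charlier, 2011; Devilliers et al., 2017). Gervini & Carter (2014) model amplitude and phase jointly, with Gaussian effects and finite spline bases. Chakraborty & Panaretos (2021) leave the warping distribution unspecified. They obtain identifiability for amplitude processes of rank one, counterexamples at rank two, and consistency as the grid becomes dense. When the shift density is known and whole curves are observed, the cross-sectional mean can be deconvolved (Bigot & Gadat, 2010), but on a grid of $m$ points it supplies only $m$ linear functionals of $\mu$. We know of no consistency result for a nonparametric $\mu$ that allows a fixed common grid, fixed noise and an unmodelled amplitude process.

We show that, for random shifts, the estimator that ignores amplitude variation yields such a result. A single continuous function can interleave many curves on a fine scale, and the fine digits of the shift then decide which of them is observed. The working model is therefore dense in the model with arbitrary amplitude variation. Under the two conditions of §3, the likelihood is forced to interleave curves with the correct mean, and smoothing the maximiser recovers $\mu$. Imposing smoothness before maximising can destroy this property, and so can the use of more landmarks.

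Section 2 defines the estimator. Section 3 describes the warping model, a modification for several landmarks, and our conditions. Consistency and the need for the conditions are treated in §4, and asymptotic bias in §5. Limitations are discussed in §6, and proofs are given in the Appendix.

## 2 The maximum likelihood estimator

The data are
$$x_{ij}=Z_i\{g(t_j,\theta_i)\}+\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,m),\tag{1}$$
where $t_1<\cdots<t_m$ is a fixed grid, $\varepsilon_{ij}\sim\mathcal N(0,\sigma^2)$, and all the $Z_i$, $\theta_i$ and $\varepsilon_{ij}$ are independent. The $\theta_i\in\mathbb R^p$ have density $f$. The function $g$ is continuous and strictly increasing in $t$. We take $g$, $f$ and $\sigma>0$ as known.

The $Z_i$ are copies of a jointly measurable process $Z$ on $\mathbb R$, with mean $\mu$ and covariance function $c$. Put $S_j=g(t_j,\theta)$ and $Y_j=Z(S_j)$, and assume that each $Y_j$ has finite moments of all orders. Functions act on vectors coordinate by coordinate, so that $Y=Z(S)$. The main example is the variance-component model
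$$Z(t)=\mu(t)+\sum_{k=1}^q\xi_k\phi_k(t),\qquad E(\xi_k)=0.\tag{2}$$

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I_m)$ density. The working log-likelihood of a candidate mean $h$ is
$$L(h)=\sum_{i=1}^n\log E\,\varphi_\sigma\{x_i-h(S)\}.\tag{3}$$
Here, and whenever an estimator appears inside an expectation, the data are held fixed and $\theta$ is a new draw from $f$.

The supremum of $L$ need not be attained. We therefore call any member of a class that comes within 1 of the supremum over that class a *maximum likelihood estimator*. The *unconstrained* estimator uses the class of all bounded continuous functions, with the convention that its values lie between the smallest and the largest observation. Truncation to this range cannot decrease $L$.

## 3 Warping model

Suppose that $g(\cdot,\theta)$ sends hidden landmarks $\theta_1<\cdots<\theta_p$ to fixed positions $\theta_{01}<\cdots<\theta_{0p}$, for example by linear interpolation and extrapolation. If the endpoints are left free, moving $t$ and all the landmarks together does not change $g$. Thus
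$$g(t,\theta)=\gamma(\theta-t1_p),\qquad\theta\in\Theta=\{u:u_1<\cdots<u_p\},\tag{4}$$
where $1_p$ is a vector of ones. In this section and the next we assume (4), and that $D=\{f>0\}$ is an open convex subset of $\Theta$. The *shift model* is the case $p=1$, $g(t,\theta)=t-\theta+\theta_0$.

Put $U_j=\theta-t_j1_p$. Then $h(S_j)=\nu(U_j)$ with $\nu=h\circ\gamma$. The *lifted* estimator $\hat\nu$ is the unconstrained estimator obtained when $h(S)$ in (3) is replaced by $\nu(U)=\{\nu(U_1),\ldots,\nu(U_m)\}$, with $\nu$ any bounded continuous function on $\Theta$. The mean may then depend separately on the time to each landmark. In the shift model $\gamma$ is a homeomorphism, so the lifted estimator is just the original one.

**Proposition 1.** *Let $V$ be a jointly measurable process on $\Theta$, independent of $\theta$. There are bounded continuous functions $\nu_N$ such that $\{\theta,\nu_N(U)\}$ converges in distribution to $\{\theta,V(U)\}$. If $V$ takes values in a closed interval, the $\nu_N$ can be chosen to do so.*

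This is a purification result in the spirit of Dvoretzky et al. (1951). In the shift model it shows that the supremum of (3) equals the supremum of the log-likelihood of (1) over all amplitude processes. No number of variance components can raise it. The simple estimator is thus a mixture estimator of the type studied by Kiefer & Wolfowitz (1956).

Fitting the distribution of the data does not by itself recover $\mu$, because the fitted curves might be attached to the wrong values of $\theta$. Two conditions rule this out. Suppose that the grid contains two windows, indexed by $A$ and $B$, with $t_B=t_A+\Delta$ for some $\Delta>0$, and put $d=\Delta1_p$. On an equispaced grid we take the first and the last $m-1$ points, so that $\Delta$ is the spacing.

*Condition 1.* There is a Borel map $\vartheta$ such that $\vartheta(Y_A)=\theta$ and $\vartheta(Y_B)=\theta-d$ almost surely.

*Condition 2.* The map $\Pi(u)=\{f(u+kd)/f(u)\}_{k\in\mathbb Z}$ is one-to-one on $D$ outside a null set.

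Condition 1 says that the landmarks could be located from a noiseless window. The map $\vartheta$ is unknown and the estimator does not use it. As an example, take the shift model and a peak of random height and width,
$$Z(s)=\xi_1\exp\{-\xi_2(s-\theta_0)^2\},\qquad \xi_1,\xi_2>0.$$
The parabola through three points $(t_j,\log Y_j)$ has its vertex at $\theta$. Four equispaced points therefore suffice, although $Z$ need not have finite rank. For model (2) the condition holds generically.

**Proposition 2.** *Let $Z$ satisfy (2), with $\mu$, $\phi_1,\ldots,\phi_q$ and $\gamma$ locally Lipschitz. Suppose that, for distinct $u,u'\in D\cup(D-d)$, we have $g(t_j,u)\ne g(t_j,u')$ for more than $p+q$ indices $j\in A$. Then, for Lebesgue almost every polynomial $P$ of degree at most $2(p+q)+1$, Condition 1 holds when $\mu(s)$ is replaced by $\mu(s)+e^{-s^2}P(s)$.*

On an equispaced grid the hypothesis on $g$ holds for shifts if $m\ge q+3$. Two landmarks with linear interpolation give the affine model $g(t,\theta)=\alpha+\beta t$, for which it holds if $m\ge q+5$.

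Condition 2 involves only the known density. For $p=1$ it holds if $f$ is strictly log-concave on $D$ and $D$ has length at least $2\Delta$, as for a normal or a suitably truncated normal density. Indeed, for almost every $u\in D$ one of the ratios $f(u\pm\Delta)/f(u)$ is positive, and each is strictly monotone where it is positive. The condition fails if $D$ is shorter than $2\Delta$ or if $f$ is uniform.

In the affine model, let $\alpha\sim\mathcal N(\alpha_0,\tau^2)$ be independent of $\beta$, and let the density of $\beta$ be positive exactly on an open subinterval of $(0,\infty)$. The logarithm of the $k$th term of $\Pi$ is
$$\{2k\Delta\beta(\alpha-\alpha_0)-k^2\Delta^2\beta^2\}/(2\tau^2),$$
so Condition 2 holds.

For any $p$, it also holds for a product of Cauchy densities with centres $\theta_{0k}$ and distinct scales $\tau_k$, restricted to a set $D$ whose chords in direction $1_p$ each contain at least $2p+1$ points of every progression $u+\mathbb Zd$ on them. Along such a chord, $1/f(u+z1_p)$ is a polynomial in $z$ of degree $2p$, and $\Pi(u)$ determines its roots $\theta_{0k}-u_k\pm\mathrm i\tau_k$.

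For independent normal landmarks with $p\ge2$, truncated or not, Condition 2 fails. The nonzero terms of $\Pi(u)$ then depend on a single linear function of $u$.

## 4 Asymptotics under amplitude variation

Write $\hat Y=\hat\nu(U)$. In the shift model this is $\hat\mu(S)$, where $\hat\mu$ is the unconstrained maximiser of (3).

**Theorem 1.** *Assume (4) and Conditions 1 and 2. With probability one, every sequence of lifted estimators has properties* (i) *and* (ii).

(i) *(Recovery of the amplitude distribution). The pair $(\theta,\hat Y)$ converges in distribution to $(\theta,Y)$. For every bounded Borel $\psi$ and all $j,k$,*
$$E\{\psi(\theta)\hat Y_j\}\to E\{\psi(\theta)\mu(S_j)\},\tag{5}$$
$$E[\psi(\theta)\{\hat Y_j-\mu(S_j)\}\{\hat Y_k-\mu(S_k)\}]\to E\{\psi(\theta)c(S_j,S_k)\}.\tag{6}$$

(ii) *(Strong consistency after smoothing). Let $I$ be a compact interval of positive length in the union of the supports of the $S_j$. Let $\mathcal M$ be a compact subset of $\mathcal C(I)$ containing the restriction of $\mu$. If $\tilde\mu$ minimises*
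$$\sum_{j=1}^mE[\{\hat Y_j-h(S_j)\}^2\,\mathbb I(S_j\in I)]$$
*over $h\in\mathcal M$, then $\sup_I|\tilde\mu-\mu|\to0$.*

*Moreover, any amplitude process that gives the same distribution of the data has the same mean as $Z$ at each $S_j$, almost surely. That process need not satisfy Condition 1.*

In the shift model, (6) gives
$$E[\{\hat\mu(S_j)-\mu(S_j)\}^2]\to E\{c(S_j,S_j)\}.$$
The estimator ends up exactly as far from $\mu$, in mean square, as a sample curve. By (5), however, its error averages out over every interval. This is true at every noise level, however large the amplitude variation is. If $|Z|\le b$, the theorem also holds, with the same proof, when the maximisation is over continuous functions bounded by $b$.

Neither condition can simply be dropped. Call two structural means *different* if they differ at some $S_j$ with positive probability.

**Theorem 2.** *Assume (4), and let the grid be equispaced with spacing $\Delta$.*

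(i) *(Need for Condition 2). Suppose that Condition 2 fails and that $\theta\mapsto\mu(S)$ is one-to-one on $D$. Then for every data sequence some sequence of lifted estimators violates (5). In the shift model there is also an amplitude process with a different structural mean and the same distribution of the data.*

(ii) *(Too few grid points). In the shift model, let $Z$ be Gaussian with continuous mean and covariance, and let $\{Z(s+t_j)\}_{j\le m}$ be nonsingular for every $s$. Then, whatever $f$ is, there is an amplitude process with a different structural mean and the same distribution of the data.*

Part (ii) applies to (2) for every continuous $\mu$ if $m\le q$, the scores are nonsingular Gaussian, and the $\phi_k$ span the polynomials of degree less than $q$. When competing amplitude processes are unrestricted, the bound $m\ge q+3$ therefore cannot in general be lowered by more than two.

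## 5 Situations with asymptotic bias

Theorem 1 depends on oscillations that are correlated across the grid. A compact class excludes oscillations. If pairs of warped times have joint densities, which is possible when $p\ge2$, oscillations are allowed but become uncorrelated. The next result concerns the original likelihood (3), for any grid and any warping model, including one with fixed endpoints. Put $\Gamma_{jk}=E\{c(S_j,S_k)\}$.

**Theorem 3.** *Let $Z$ have continuous paths with $|Z|\le b/3$. Suppose that some bounded continuous $h$ satisfies*
$$E\{h(S_j)\}=0\quad(j=1,\ldots,m),\qquad\sum\Gamma_{jk}E\{h(S_j)\mu(S_k)\}\ne0.\tag{7}$$
*Let $\hat\mu$ be a maximum likelihood estimator over $\mathcal M$ in either of the following cases.*

(a) *(Compact class). The class $\mathcal M$ consists of bounded continuous functions, is compact in the supremum norm, and contains $\mu+\eta h$ for all small $|\eta|$. The sum in (7) is over all $j,k$.*

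(b) *(Joint densities). The class $\mathcal M$ consists of all continuous functions bounded by $b$, and $(S_j,S_k)$ has a Lebesgue density whenever $j\ne k$. The sum in (7) is over $j\ne k$.*

*Then, for each sufficiently large $\sigma$, with probability one there is no subsequence along which $E\{\psi(S_j)\hat\mu(S_j)\}\to E\{\psi(S_j)\mu(S_j)\}$ for all $j$ and all bounded Borel $\psi$.*

This bias can occur when $\mu$ is identifiable. Take $Z=\mu+\xi$ with $\xi$ bounded and nondegenerate, so that all $\Gamma_{jk}$ are equal and positive. The bounded continuous $\mu$ for which no $h$ satisfies (7) then form a closed linear subspace. We check in two models that it omits some smooth function of compact support. Let $f_j$ be the density of $S_j$.

For case (a), consider normal shifts on an equispaced grid. Choose a smooth $h\ne0$, supported in an interval shorter than $\Delta$ and orthogonal to $f_1,\ldots,f_m$. With $\mu=h$, the sum in (7) is a positive multiple of $E[\{\sum_jh(S_j)\}^2]>0$.

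For case (b), consider the affine model of §3 with $\beta$ bounded away from zero. Let $K$ be the sum of the densities of the pairs $(S_j,S_k)$, $j\ne k$. If (7) failed for all smooth $\mu$ of compact support, the symmetric kernel $K$ would map all of them into the span of the $f_j$. Then $K(s,s')=\sum a_{jk}f_j(s)f_k(s')$ almost everywhere. The right-hand side is analytic because $\alpha$ is normal, while $K$ vanishes near the diagonal. This would give $K=0$, which is impossible.

Since (7) survives small perturbations of $\mu$, Proposition 2 provides models, on equispaced grids with $m\ge6$, to which Theorems 1 and 3 both apply. In the first, maximising over a compact class is inconsistent at large $\sigma$, whereas maximising freely and then projecting onto that class is consistent. In the second, lifting removes the bias of the original estimator.

## 6 Discussion

The robustness of maximum likelihood registration to amplitude variation depends on the warping model and on when smoothing is done. For shifts, under Conditions 1 and 2, it is asymptotically exact provided that smoothing comes after maximisation. The known density of the shift is what attaches the fitted curves to the correct time scale.

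Our results concern global near-maximisers. They do not describe the kernel-smoothed iteration of Gervini & Gasser (2005), which suppresses the relevant oscillations. Theorem 3 is proved only for large noise, so it does not conflict with the small biases in their simulations. We have not obtained rates of convergence or treated unknown $f$ or $\sigma$. It also remains open whether an analogue of Theorem 1 holds for fixed endpoints, or for several normal landmarks with some other estimator.

## Appendix

### Proofs

We repeatedly use the following fact. If $(\theta,Y_n)$ converges in distribution to $(\theta,Y')$ and the law of $\theta$ is fixed, then $\{\theta,\psi(\theta),Y_n\}$ converges to $\{\theta,\psi(\theta),Y'\}$ for every Borel $\psi$. This follows by approximating $\psi$ in probability by continuous functions. The letter $C$ denotes constants.

*Proof of Proposition 1.* For a Borel function $v$, let $Q_v$ be the law of $\{\theta,v(U)\}$. The law of $\{\theta,V(U)\}$ is the average of $Q_v$ over the paths of $V$. By the strong law, applied to a countable convergence-determining class, it is a weak limit of averages $R^{-1}\sum_{r=1}^RQ_{v_r}$.

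Fix $v_1,\ldots,v_R$. By Dirichlet's approximation theorem there are integers $N\to\infty$ for which every $Nt_j$ is within $o(1)$ of an integer. Give $u$ the label $r$ if the fractional part of $Nu_1$ lies in $[(r-1)/R,r/R)$, and then set $\nu_N(u)=v_r(u)$. By the Riemann–Lebesgue lemma, for bounded Borel $\psi$ and intervals $J\subset[0,1)$,
$$E[\psi(\theta)\mathbb I\{N\theta_1\bmod1\in J\}]\to|J|\,E\{\psi(\theta)\}.$$
Hence, with probability tending to one, all the $U_j$ have the label of $\theta$, and $Q_{\nu_N}\to R^{-1}\sum_rQ_{v_r}$.

Finally, each $\nu_N$ is an almost everywhere limit of bounded continuous functions with values in the prescribed interval, and each $U_j$ has a density. A diagonal choice completes the proof. ∎

*Proof of Proposition 2.* We adapt the Fubini argument of Barański et al. (2020). Put $r=p+q+1$ and $e_P(s)=e^{-s^2}P(s)$, so that $P$ has $2r$ coefficients. Let $w_P(u,\xi)$ be the vector of values of $\mu+e_P+\sum\xi_k\phi_k$ at $g(t_j,u)$, $j\in A$. In the perturbed model, $Y_A=w_P(\theta,\xi)$ and $Y_B=w_P(\theta-d,\xi)$. Call $(P,u,\xi)$ ambiguous if $w_P(u,\xi)=w_P(u',\xi')$ for some $\xi'$ and some $u'\ne u$, with $u,u'\in D\cup(D-d)$. The ambiguous triples form a $\sigma$-compact set.

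Fix $(u,\xi)$ and $u'\ne u$. Choose $r$ indices for which $s_j=g(t_j,u)$ differs from $s'_j=g(t_j,u')$. In the graph with edges $s_j\to s'_j$, each vertex starts at most one edge and ends at most one. A cycle would thus be a periodic orbit of an increasing map without fixed points, so there is none. Since $e_P$ can take arbitrary values at the at most $2r$ vertices, the map $P\mapsto\{e_P(s_j)-e_P(s'_j)\}$ has rank $r$.

In a neighbourhood of $u'$, the corresponding $r$ equations therefore express $r$ coefficients of $P$ as locally Lipschitz functions of the other $r$ and of $(u',\xi')$. These are $2r-1$ variables in all, so the solutions $P$ form a null set. Countably many neighbourhoods cover all $u'$.

By Fubini's theorem, for almost every $P$, both $(\theta,\xi)$ and $(\theta-d,\xi)$ are almost surely unambiguous. Take increasing compact sets of unambiguous pairs whose union carries both laws. On the image of each, $u$ is a continuous function of $w_P(u,\xi)$. These functions define $\vartheta$. ∎

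The proof of Theorem 1 uses two lemmas. The first is a standard bracketing argument; compare Wong & Shen (1995).

**Lemma 1.** *With probability one, for every sequence of lifted estimators, $\hat Y$ converges in distribution to $Y$ and $E\|\hat Y\|^2\to E\|Y\|^2$.*

*Proof.* Write $p_G=G*\varphi_\sigma$. Let $p_0$ be the density of $x_1$, let $\hat G$ be the law of $\hat Y$, and put $H^2(G)=\int(\sqrt{p_G}-\sqrt{p_0})^2$. Proposition 1, with $V=Z\circ\gamma$, gives
$$\prod_{i=1}^np_{\hat G}(x_i)/p_0(x_i)\ge e^{-1}.\tag{8}$$
Since all moments are finite, almost surely $\hat G$ is eventually supported in $[-b_n,b_n]^m$, where $b_n=n^{1/(40m)}$.

For large $n$, divide this cube into $R\le n^{1/2}$ cubes $J$ of side at most $\epsilon=n^{-1/(4m)}$. Classify the laws $G$ on it by the integers $\lceil nG(J)\rceil$. There are at most $(n+1)^R$ classes. Within a class, every $p_G$ is bounded by
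$$\bar p(x)=\sum_Jn^{-1}\lceil nG(J)\rceil\sup_{y\in J}\varphi_\sigma(x-y),\qquad\int\bar p\le1+C\epsilon.$$

Put $\eta=4(C\epsilon)^{1/2}$. If the class contains a law with $H^2(G)\ge\eta$, then
$$\int\sqrt{\bar pp_0}\le\int\sqrt{p_Gp_0}+\Big\{\int(\bar p-p_G)\Big\}^{1/2}\le1-\eta/4.$$
By Markov's inequality, the probability that $\prod\bar p(x_i)/p_0(x_i)\ge e^{-1}$ for some such class is at most $2(n+1)^Re^{-n\eta/4}$. This is summable, so (8) gives $H(\hat G)=O(n^{-1/(16m)})$ almost surely.

The characteristic functions of $p_{\hat G}$ therefore converge, and so do those of $\hat G$. By the Cauchy–Schwarz inequality,
$$\Big|\int\|x\|^2(p_{\hat G}-p_0)\Big|\le H(\hat G)\Big\{2\int\|x\|^4(p_{\hat G}+p_0)\Big\}^{1/2}\le Cb_n^2H(\hat G)\to0.\qquad∎$$

The second lemma is the central step. It begins with the equality case of the information inequality (Kullback & Leibler, 1951). A related use of classification to identify latent variables appears in Hyvärinen & Morioka (2016).

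**Lemma 2.** *Assume Conditions 1 and 2. If $\nu_n$ are Borel functions and $\nu_n(U)$ converges in distribution to $Y$, then $\{\theta,\nu_n(U)\}$ converges in distribution to $(\theta,Y)$.*

*Proof.* The pairs are tight. Let $(\theta,Y')$ be a subsequential limit, so that $Y'$ has the law of $Y$, and put $\theta'=\vartheta(Y'_A)$. By Condition 1, $(\theta',Y')$ has the law of $(\theta,Y)$, and $\vartheta(Y'_B)=\theta'-d$. It suffices to prove that $\theta'=\theta$ almost surely.

*Step 1: one likelihood ratio is preserved.* Let $\chi$ be an independent fair coin with values 0 and 1, and set
$$(T,W')=\begin{cases}(\theta,Y'_A),&\chi=1,\\(\theta-d,Y'_B),&\chi=0.\end{cases}$$
Define $W_n$ in the same way from $\nu_n(U)$. Then
$$\mathrm{pr}(\chi=1\mid T)=\rho(T),\qquad\rho(u)=\frac{f(u)}{f(u)+f(u+d)}.$$
For either value of $\chi$ we have $W_n=\{\nu_n(T-t_j1_p)\}_{j\in A}$, which is a function of $T$ alone. Thus $E[\{\chi-\rho(T)\}F(T,W_n)]=0$ for bounded continuous $F$. In the limit,
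$$\mathrm{pr}(\chi=1\mid T,W')=\rho(T).\tag{9}$$

Let $T'=\vartheta(W')$. The pair $(\chi,T')$ has the law of $(\chi,T)$. Together with (9), this gives
$$E\{\rho(T)\rho(T')\}=E\{\chi\rho(T')\}=E\{\chi\rho(T)\}=E\{\rho(T)^2\}=E\{\rho(T')^2\}.$$
Hence $\rho(T')=\rho(T)$ almost surely. Equivalently, almost surely
$$\{f(T'),f(T'+d)\}\text{ is a positive multiple of }\{f(T),f(T+d)\}.\tag{10}$$

*Step 2: the error has a periodic conditional law.* For either value of $\chi$, the difference $\delta=T'-T$ equals $\theta'-\theta$. Let $\pi_u$ be its conditional law given $T=u$. By (9), this law does not change if we also condition on $\chi$. The law of $\delta$ given $\theta=u$ is therefore equal both to $\pi_u$ and to $\pi_{u-d}$, for almost every $u\in D$.

Since $D$ is convex, $N(u)=\{k\in\mathbb Z:u+kd\in D\}$ is an interval of integers containing 0. Put $N^+(u)=N(u)\cup\{N(u)-1\}$. After countably many null sets are discarded, $\pi_{u+kd}=\pi_u$ for all $k\in N^+(u)$.

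*Step 3: all the ratios are preserved.* The density of $T$ is positive at $u+kd$ for $k\in N^+(u)$. By Step 2 we may apply (10) at all these points with the same $\delta$. Almost surely, then, for every $k\in N^+(\theta)$, the pair $\{f(\theta'+kd),f(\theta'+kd+d)\}$ is a positive multiple of $\{f(\theta+kd),f(\theta+kd+d)\}$.

Consecutive pairs share a positive entry, so the multiples agree. If $N(\theta)$ has a finite end, both sequences vanish at the next integer, and by convexity they vanish beyond it. Hence $\Pi(\theta')=\Pi(\theta)$. Both $\theta$ and $\theta'$ have density $f$, so Condition 2 gives $\theta'=\theta$. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give the convergence in distribution. Convergence of second moments makes $\|\hat Y\|^2$ uniformly integrable, so $\hat Y$ may be replaced by $Y$ in the limits of the left-hand sides of (5) and (6). Independence of $Z$ and $\theta$ gives the right-hand sides.

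For (ii), up to a term free of $h$, the criterion is
$$\sum_jE[\{h(S_j)^2-2h(S_j)\hat Y_j\}\mathbb I(S_j\in I)].$$
These functions of $h$ are uniformly Lipschitz on $\mathcal M$. By (5) they converge, hence uniformly, to the same expression with $\mu(S_j)$ in place of $\hat Y_j$. The limit has the unique minimiser $\mu$, because every open subinterval of $I$ is visited by some $S_j$ with positive probability. Compactness gives $\tilde\mu\to\mu$.

Finally, suppose that $Z^*$ gives the same distribution of the data. By characteristic functions, $Z^*(S)$ has the law of $Y$. Apply Lemma 2 to the functions that Proposition 1 provides for $Z^*\circ\gamma$. It follows that $\{\theta,Z^*(S)\}$ has the law of $(\theta,Y)$, and the conditional means given $\theta$ agree. ∎

*Proof of Theorem 2.* (i) Let $\theta^*$ be a conditionally independent copy of $\theta$ given $\Pi(\theta)$, and let $\pi_u$ be the law of $\theta^*-\theta$ given $\theta=u$. The sets $D_\pm=\{u\in D:u\pm d\in D\}$ and the ratio $f(u+d)/f(u)$ are determined by $\Pi(u)$. On $D_+$, the sequences $\Pi(u)$ and $\Pi(u+d)$ determine each other. Translation from $D_+$ to $D_-$ therefore carries conditional laws given $\Pi$ to conditional laws given $\Pi$. Thus $\pi_{u+d}=\pi_u$ almost everywhere on $D_+$.

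By convexity, $\pi$ has a version on $\Theta$ that is exactly $d$-periodic; on progressions that miss $D$, take the point mass at 0. Realise it as the law of a jointly measurable periodic function $\delta(u,\omega)$ of an independent uniform variable $\omega$. For a process or function $V$, define
$$V^*(u)=V\{u+\delta(u+t_11_p,\omega)\}.$$
Then $V^*(U_j)=V(\theta^*-t_j1_p)$ for all $j$, with $\theta^*=\theta+\delta(\theta,\omega)$. So $V^*(U)$ has the law of $V(U)$, and its conditional mean given $\theta$ is a function of $\Pi(\theta)$.

The hypotheses imply that some $\mu(S_j)$ is not almost surely a function of $\Pi(\theta)$. There is thus a bounded $\psi$ with $E\{\psi(\theta)\mid\Pi(\theta)\}=0$ and $E\{\psi(\theta)\mu(S_j)\}\ne0$. For this $\psi$, $E\{\psi(\theta)V^*(U_j)\}=0$.

In the shift model, $V=Z\circ\gamma$ gives the required process $V^*\circ\gamma^{-1}$. For the first assertion, let $V$ be a lifted estimator within $1/2$ of the supremum. Proposition 1 applied to $V^*$ gives a lifted estimator with $|E\{\psi(\theta)\hat Y_j\}|\le1/n$, contrary to (5).

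(ii) Choose a compact interval $J$, of positive length less than $\Delta$, on which $S_1$ has positive density. For $s\in J$ consider the sequence $y_k=Z(s+k\Delta)$, $k\in\mathbb Z$. The blocks of $m$ consecutive terms that contain $y_0$ have densities at least $\epsilon>0$ on $[0,1]^m$, uniformly in $s$. Choose a continuous $a\ne0$, supported in $J$, with $|a|\le\epsilon$ and $E\{a(S_j)\}=0$ for all $j$. Add $a(s)(2y_0-1)$ on $[0,1]^m$ to each of these densities, and leave the other blocks unchanged.

Adjacent blocks still agree on their overlap. If the overlap contains $y_0$, both receive the same marginal perturbation. Otherwise the perturbation integrates to zero. The blocks therefore extend to a Markov sequence of order $m-1$, which can be generated measurably in $s$ from one uniform variable.

Let $Z^*$ be given by these sequences on $J+\Delta\mathbb Z$ and by $Z$ elsewhere. The density of $Y$ changes on $[0,1]^m$ by $\sum_jE\{a(S_j)\}(2y_j-1)=0$. The mean at $s\in J$ changes by $a(s)/6$. ∎

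*Proof of Theorem 3.* Let $\mathcal G$ be the weak closure of the laws of $v(S)$, $v\in\mathcal M$. It is a compact set of laws on a fixed cube. The function $\log p_G(x)$ is continuous in $G$ and has an integrable envelope. By the uniform strong law, almost surely every limit point of the law of $\hat\mu(S)$ minimises $\mathcal K(G)=\int p_0\log(p_0/p_G)$ over $\mathcal G$.

We use the large-noise moment expansion, as in Katsevich & Bandeira (2023). Let $\Sigma_G=\int yy^\top dG$, let $\Sigma_0=E(YY^\top)$, and put $r_G(z)=p_G(\sigma z)/\varphi_\sigma(\sigma z)$. Uniformly over laws on the cube and $\sigma\ge1$, we have $|\log r_G(z)|\le C(1+\|z\|)/\sigma$ and
$$r_G(z)=1+\frac{z^\top\int y\,dG}{\sigma}+\frac{z^\top\Sigma_Gz-\mathrm{tr}\,\Sigma_G}{2\sigma^2}+O(\sigma^{-3}e^{C\|z\|}).$$
By Taylor's theorem, $\mathcal K(G)=E\{(r_0-r_G)^2/(2r^*)\}$, where $z$ is standard normal and $r^*$ lies between $r_0$ and $r_G$. If $G$ has the same mean as $Y$, it follows that
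$$\mathcal K(G)=\frac{\|\Sigma_0-\Sigma_G\|_F^2}{4\sigma^4}+O(\sigma^{-5})\tag{11}$$
uniformly, where $\|\cdot\|_F$ is the Frobenius norm.

Suppose that the convergence in the statement holds along a subsequence, and let $G'$ be a limit point of the law of $\hat\mu(S)$ along it. Then $G'$ has the mean of $Y$. In case (a), compactness shows that $G'$ is the law of $\mu(S)$, so $\Sigma_0-\Sigma_{G'}=\Gamma$.

In case (b), the law of $(S_j,S_k)$ has a density with respect to the product of its marginals when $j\ne k$. Approximating this density in $L^1$ by finite sums of products gives $E\{\hat\mu(S_j)\hat\mu(S_k)\}\to E\{\mu(S_j)\mu(S_k)\}$. So $\Sigma_0-\Sigma_{G'}$ agrees with $\Gamma$ off the diagonal. In both cases, with sums taken as in (7),
$$\|\Sigma_0-\Sigma_{G'}\|_F^2\ge\sum\Gamma_{jk}^2.$$

We now construct a better fit. In case (a), let $G_\eta$ be the law of $(\mu+\eta h)(S)$. In case (b), let it be a limit point, as $N\to\infty$, of the laws of $v_N(S)$, where
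$$v_N(s)=\mu(s)+\eta h(s)+\{2c(s,s)\}^{1/2}\cos(Ns).$$
These functions lie in $\mathcal M$ for small $|\eta|$. By the Riemann–Lebesgue lemma, the cosine term leaves the limiting means and off-diagonal second moments unchanged, and adds $\Gamma_{jj}$ on the diagonal.

In both cases $G_\eta\in\mathcal G$ has the mean of $Y$, and
$$\|\Sigma_0-\Sigma_{G_\eta}\|_F^2=\sum\Gamma_{jk}^2-4\eta\sum\Gamma_{jk}E\{h(S_j)\mu(S_k)\}+O(\eta^2).$$
By (7), we can fix $\eta$, independently of $\sigma$, so that this is less than $\sum\Gamma_{jk}^2$. Then (11) gives $\mathcal K(G_\eta)<\mathcal K(G')$ for all $\sigma$ above a threshold that does not depend on $G'$. This contradicts the minimality of $G'$. ∎
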